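# A SHORT PROOF OF A CORRECTED SEQUENTIAL FORMULA FOR THE ε-SUBDIFFERENTIAL OF MULTI-COMPOSED FUNCTIONS VIA AVERAGING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the sequential conditions of Laghdir, Dali, and Moustaid hold for every ε-subgradient of a multi-composed convex function, in reflexive Banach spaces and under their hypotheses. The proof also makes their complementarity terms vanish. Their converse, as published, is false: in general it holds only with $2\varepsilon$ in place of $\varepsilon$. The equivalence is restored when the complementarity terms are required to tend to zero.

**Keywords.** Brøndsted–Rockafellar theorem; Location problems; Multi-composed convex functions; Sequential ε-subdifferential calculus.

## 1. Introduction

Objective functions built from several successive compositions occur in facility location, fractional programming, and entropy optimization (see [1, 2]). Grad, Wanka, and Wilfer [2] computed their ε-subdifferentials under a qualification condition.

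When no such condition is available, calculus rules can still be written with limits; see, e.g., [3, 4, 5, 6, 7]. Gutiérrez, Huerga, Novo, and Thibault [8] obtained sequential rules for the ε-subdifferential of the sum and of the composition of two mappings. Laghdir, Dali, and Moustaid treated the function
$$\Theta:=f+\varphi\circ\psi+g\circ h_1\circ\cdots\circ h_p\qquad(p\ge2),$$
first for $\varepsilon=0$ in [9] and then for $\varepsilon\ge0$ in [10, Theorem 4.1]. The argument in [10], the only one we know for that theorem, passes through a perturbation function, the biconjugate of a value function, and epigraphs of conjugates. It yields tolerances that vary with $n$. These are then made constant by an extension of the Brøndsted–Rockafellar theorem imported from [8].

This paper has two purposes. The first is to give a proof that needs none of these tools. A positive tolerance can be made constant by a convex combination of the dual variables, with no change of base point. A zero tolerance needs only one minimization.

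The second is to correct the statement. We prove (i) ⇒ (ii) of [10, Theorem 4.1] in full, with the added conclusion that the complementarity terms are zero. The published implication (ii) ⇒ (i) cannot be proved, since it fails for $X=\mathbb R^3$ and $\varepsilon=1$. We prove it when the complementarity terms tend to zero, which is automatic for $\varepsilon=0$. In general, we prove it with the sharp tolerance $2\varepsilon$.

Several ingredients are known, and we reprove them for completeness. Our separation step is the usual argument behind the closure formula for the conjugate of a sum (see [11, Theorem 2.3.10], and also [3, 6]). Our minimization step is the reflexive case of the Brøndsted–Rockafellar theorem [12], with the value estimate used by Thibault [4]. These two results are combined for exact subgradients in, e.g., [13]. The use of epigraphs to turn compositions into sums follows [4, 9, 10]. Averaging with a strictly feasible point is also a familiar device. Our contribution is to use it in place of the theorem from [8], which both simplifies the proof and supplies the correction.

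Section 2 fixes the notation. Section 3 proves a sum rule. Section 4 contains the formula for $\Theta$ and the counterexample. Section 5 shows that no correction is needed for the location problems of [10].

## 2. Preliminaries

All spaces are real reflexive Banach spaces. Limits are taken in norm as $n\to\infty$, unless stated otherwise. We write $\Gamma(E)$ for the set of proper, convex, lower semicontinuous functions on $E$, and $\delta_D$ for the indicator function of a set $D$. For $u\in\operatorname{dom}F$ and $\varepsilon\ge0$, put
$$\partial_\varepsilon F(u):=\{u^*\in E^*: F(u')\ge F(u)+\langle u^*,u'-u\rangle-\varepsilon\ \ \forall u'\in E\},\qquad \partial F:=\partial_0F.$$

A convex cone $K\subseteq Y$ containing $0$ orders $Y$ by $y\le y'\iff y'-y\in K$. Its dual cone is $K^*:=\{\lambda\in Y^*:\lambda\ge0\text{ on }K\}$. For $h:Z\to Y\cup\{+\infty_Y\}$, put
$$\operatorname{dom}h:=h^{-1}(Y),\qquad \operatorname{epi}h:=\{(a,h(a)+k):a\in\operatorname{dom}h,\ k\in K\}.$$
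The mapping $h$ is proper, $K$-convex, or $K$-epi closed when $\operatorname{epi}h$ is nonempty, convex, or closed, respectively. In a composition, the value $+\infty$ is always sent to $+\infty$. In particular, $\operatorname{dom}(\lambda\circ h)=\operatorname{dom}h$ for every $\lambda\in K^*$.

Besides strict separation of a point from a closed convex set, we use only the following textbook facts.

**Theorem 2.1** (see, e.g., [14])**.** *Let $E$ be a reflexive Banach space and $F\in\Gamma(E)$.*

(a) *$F$ is the pointwise supremum of its continuous affine minorants.*

(b) *If $F(u)\to+\infty$ as $\|u\|\to\infty$, then $F$ attains its minimum.*

(c) *If $\alpha>0$ and $u$ minimizes $F+\alpha\|\cdot\|$, then $\partial F(u)$ has an element of norm at most $\alpha$.*

## 3. Sequential ε-Subdifferential Calculus for Finite Sums via Averaging

For $j=1,\dots,m$, let $F_j\in\Gamma(E_j)$ and let $A_j:W\to E_j$ be continuous and linear. Put $S:=\sum_jF_j\circ A_j$. Fix $\bar w\in\operatorname{dom}S$ and $w^*\in W^*$, and put $\bar u_j:=A_j\bar w$. For sequences $(u_{j,n},u^*_{j,n})\in\operatorname{dom}F_j\times E_j^*$, consider the conditions
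$$\begin{cases}\sum_jA_j^*u^*_{j,n}\to w^*,\\ u_{j,n}\to\bar u_j&(j=1,\dots,m),\\ r_{j,n}:=F_j(u_{j,n})-F_j(\bar u_j)-\langle u^*_{j,n},u_{j,n}-\bar u_j\rangle\to0&(j=1,\dots,m).\end{cases}\tag{3.1}$$

**Theorem 3.1.** *In this setting, for every $\varepsilon\ge0$, the following are equivalent:*

(i) *$w^*\in\partial_\varepsilon S(\bar w)$;*

(ii) *there exist $\varepsilon_j\ge0$ with $\sum_j\varepsilon_j=\varepsilon$ and sequences satisfying (3.1) such that $u^*_{j,n}\in\partial_{\varepsilon_j}F_j(u_{j,n})$, and $u_{j,n}=\bar u_j$ whenever $\varepsilon_j>0$;*

(iii) *there exist $\varepsilon_{j,n}\ge0$ with $\limsup_n\sum_j\varepsilon_{j,n}\le\varepsilon$ and sequences satisfying (3.1), with the first limit in the weak-star sense, such that $u^*_{j,n}\in\partial_{\varepsilon_{j,n}}F_j(u_{j,n})$.*

*Proof.* (i) ⇒ (ii) After translations, we may assume that $\bar w=0$ and $F_j(0)=0$. Then $v^*\in\partial_eF_j(0)$ says that $v^*-e$ is an affine minorant of $F_j$. Every continuous affine minorant has this form with $e\ge0$.

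*Step 1: separation.* The set
$$M:=\Big\{\Big(\sum_jA_j^*v_j^*,\ \sum_je_j\Big): e_j\ge0,\ v_j^*\in\partial_{e_j}F_j(0)\Big\}\subseteq W^*\times\mathbb R_+$$
is convex, and Theorem 2.1(a) gives $S(w)=\sup_{(v^*,e)\in M}(\langle v^*,w\rangle-e)$. Suppose that $(w^*,\varepsilon)$ lies outside the norm closure of $M$. Since $W$ is reflexive, there is $(d,\tau)\in W\times\mathbb R$ with
$$\sup_{(v^*,e)\in M}\big(\langle v^*,d\rangle-\tau e\big)<\langle w^*,d\rangle-\tau\varepsilon.$$
Here $\tau\ge0$, because $e$ can be increased freely in $M$. The left side is nonincreasing in $\tau$, so the inequality survives a small increase of $\tau$, and we may take $\tau>0$. Division by $\tau$ gives $S(d/\tau)<\langle w^*,d/\tau\rangle-\varepsilon$, contrary to (i).

Hence there are $v^*_{j,n}\in\partial_{e_{j,n}}F_j(0)$ with $\sum_jA_j^*v^*_{j,n}\to w^*$ and $\sum_je_{j,n}\to\varepsilon$. Passing to a subsequence, we have $e_{j,n}\to\varepsilon_j\ge0$ with $\sum_j\varepsilon_j=\varepsilon$.

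*Step 2: averaging.* Fix $c>0$ smaller than every positive $\varepsilon_j$. By Theorem 2.1(a), we can choose $v_j^*\in\partial_cF_j(0)$. Put $t_n:=1/n+\max_j|e_{j,n}-\varepsilon_j|^{1/2}$, so that $t_n\to0$. Discarding finitely many terms, assume that $t_n\le1$ and that $t_n+c\le\varepsilon_j$ for every positive $\varepsilon_j$. Set
$$\tilde v^*_{j,n}:=(1-t_n)v^*_{j,n}+t_nv_j^*.$$
The weight is the same for all $j$, so $\sum_jA_j^*\tilde v^*_{j,n}\to w^*$. Averaging the two minorants and using $e_{j,n}\le\varepsilon_j+t_n^2$, we get
$$F_j-\tilde v^*_{j,n}\ \ge\ -(1-t_n)e_{j,n}-t_nc\ \ge\ -\varepsilon_j-t_n(t_n+c-\varepsilon_j).\tag{3.2}$$
If $\varepsilon_j>0$, the right side is at least $-\varepsilon_j$. In this case we take $u_{j,n}:=0$ and $u^*_{j,n}:=\tilde v^*_{j,n}\in\partial_{\varepsilon_j}F_j(0)$, so that $r_{j,n}=0$.

*Step 3: minimization.* If $\varepsilon_j=0$, then (3.2) reads $G:=F_j-\tilde v^*_{j,n}\ge-\alpha_n^2$, where $\alpha_n:=\sqrt{t_n(t_n+c)}\to0$. By Theorem 2.1(b), $G+\alpha_n\|\cdot\|$ has a minimizer $u_{j,n}$. Comparison with $G(0)=0$ gives $\|u_{j,n}\|\le\alpha_n$. By Theorem 2.1(c), there is $u^*_{j,n}\in\partial F_j(u_{j,n})$ with $\|u^*_{j,n}-\tilde v^*_{j,n}\|\le\alpha_n$. The subgradient inequality, tested at $0$, yields
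$$0\ge r_{j,n}=G(u_{j,n})-\langle u^*_{j,n}-\tilde v^*_{j,n},u_{j,n}\rangle\ge-2\alpha_n^2.$$
Thus (3.1) holds.

(ii) ⇒ (iii) Take $\varepsilon_{j,n}:=\varepsilon_j$.

(iii) ⇒ (i) For every $w\in W$,
$$F_j(A_jw)\ge F_j(\bar u_j)+\langle A_j^*u^*_{j,n},w-\bar w\rangle+r_{j,n}-\varepsilon_{j,n}.$$
Add over $j$ and let $n\to\infty$. □

**Remark 3.1.** When every $A_j$ is the identity, Theorem 3.1 contains [10, Theorem 3.2], whose case $m=2$ is [8, Theorem 3].

## 4. Sequential ε-Subdifferential Formula for Multi-Composed Functions

We work under the hypotheses of [10, Section 4]. Let $p\ge2$, let $X,Y_0,\dots,Y_p$ be reflexive Banach spaces, and let each $Y_i$ be ordered by a convex cone $K_i\ni0$. Write $h_0:=\psi$, $Z_0=Z_p:=X$, and $Z_i:=Y_{i+1}$ for $0<i<p$. Assume that

- $f\in\Gamma(X)$, $\varphi\in\Gamma(Y_0)$, and $g\in\Gamma(Y_1)$;
- $h_i:Z_i\to Y_i\cup\{+\infty_{Y_i}\}$ is proper, $K_i$-convex, and $K_i$-epi closed for $i=0,\dots,p$;
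- $\varphi,g,h_1,\dots,h_{p-1}$ are nondecreasing on their domains;
- $\psi(\operatorname{dom}\psi)\subseteq\operatorname{dom}\varphi$, $h_1(\operatorname{dom}h_1)\subseteq\operatorname{dom}g$, and $h_i(\operatorname{dom}h_i)\subseteq\operatorname{dom}h_{i-1}$ for $i=2,\dots,p$.

Put $(f_1,f_2,f_3):=(f,\varphi,g)$ and $W:=X\times Y_0\times\dots\times Y_p$. For $w=(x,y_0,\dots,y_p)\in W$, we name the arguments of the $f_k$ and of the $h_i$ by
$$(x_1,x_2,x_3):=(x,y_0,y_1),\qquad a_0=a_p:=x,\qquad a_i:=y_{i+1}\quad(0<i<p),$$
and define
$$S(w):=\sum_{k=1}^3f_k(x_k)+\sum_{i=0}^p\delta_{\operatorname{epi}h_i}(a_i,y_i).\tag{4.1}$$

By the last hypothesis, $\operatorname{dom}\Theta=\operatorname{dom}f\cap\operatorname{dom}\psi\cap\operatorname{dom}h_p$. Each $x$ in this set is the first coordinate of a unique point of $W$ with $y_i=h_i(a_i)$ for all $i$, which we call the *lift* of $x$. Fix $\bar x\in\operatorname{dom}\Theta$. Its lift is denoted by $\bar w$, and the coordinates of $\bar w$ by $\bar x_k,\bar a_i,\bar y_i$.

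The first lemma is the reduction used in [9, 10].

**Lemma 4.1.** *For $e\ge0$, we have $x^*\in\partial_e\Theta(\bar x)$ if and only if $(x^*,0,\dots,0)\in\partial_eS(\bar w)$.*

*Proof.* At the lift of $x\in\operatorname{dom}\Theta$, the value of $S$ is $\Theta(x)$. It therefore suffices to show that $\Theta(x)\le S(w)$ whenever $S(w)<\infty$. For such $w$, we have $x\in\operatorname{dom}\Theta$; let $(x,\hat y_0,\dots,\hat y_p)$ be its lift. Then $\hat y_0\le y_0$ and $\hat y_p\le y_p$. Downward induction gives
$$\hat y_i=h_i(\hat y_{i+1})\le h_i(y_{i+1})\le y_i\qquad(0<i<p),$$
since both $\hat y_{i+1}$ and $y_{i+1}$ lie in $\operatorname{dom}h_i$. In the same way, $\varphi(\hat y_0)\le\varphi(y_0)$ and $g(\hat y_1)\le g(y_1)$. □

**Lemma 4.2.** *Let $(a,b)\in\operatorname{epi}h_i$, $(a^*,\lambda)\in Z_i^*\times Y_i^*$, $e\ge0$, and $s:=\langle\lambda,b-h_i(a)\rangle$. Then*
$$(a^*,-\lambda)\in\partial_e\delta_{\operatorname{epi}h_i}(a,b)\iff\lambda\in K_i^*,\quad 0\le s\le e,\quad a^*\in\partial_{e-s}(\lambda\circ h_i)(a).$$

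*Proof.* The left side means that
$$\langle a^*,a'-a\rangle-\langle\lambda,h_i(a')-h_i(a)\rangle-\langle\lambda,k\rangle\le e-s\qquad\forall a'\in\operatorname{dom}h_i,\ \forall k\in K_i.$$
Scaling $k$ gives $\lambda\in K_i^*$, hence $s\ge0$. Taking $k=0$ gives the subgradient inequality, and taking also $a'=a$ gives $s\le e$. The converse follows from $\langle\lambda,k\rangle\ge0$. □

Given $x^*\in X^*$ and $\varepsilon\ge0$, we consider a system $(\mathscr C)$, in which $k=1,2,3$ and $i=0,\dots,p$. Its unknowns are

- numbers $\gamma_k,\eta_i\ge0$ with $\sum_k\gamma_k+\sum_i\eta_i=\varepsilon$;
- sequences $x_{k,n}\in\operatorname{dom}f_k$ and $(a_{i,n},b_{i,n})\in\operatorname{epi}h_i$;
- sequences $x^*_{k,n}$, $a^*_{i,n}$, $\lambda_{i,n}$ in the corresponding dual spaces.

Its conditions are
$$(\mathscr C_1)\quad\begin{cases}x^*_{k,n}\in\partial_{\gamma_k}f_k(x_{k,n}),\quad \lambda_{i,n}\in K_i^*,\quad a^*_{i,n}\in\partial_{\eta_i}(\lambda_{i,n}\circ h_i)(a_{i,n}),\\ s_{i,n}:=\langle\lambda_{i,n},b_{i,n}-h_i(a_{i,n})\rangle\in[0,\eta_i],\end{cases}$$
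$$(\mathscr C_2)\quad\begin{cases}x^*_{1,n}+a^*_{0,n}+a^*_{p,n}\to x^*,\quad x^*_{2,n}-\lambda_{0,n}\to0,\\ x^*_{3,n}-\lambda_{1,n}\to0,\quad a^*_{i-1,n}-\lambda_{i,n}\to0\quad(2\le i\le p),\end{cases}$$
$$(\mathscr C_3)\quad x_{k,n}\to\bar x_k,\qquad(a_{i,n},b_{i,n})\to(\bar a_i,\bar y_i),$$
$$(\mathscr C_4)\quad\begin{cases}f_k(x_{k,n})-f_k(\bar x_k)-\langle x^*_{k,n},x_{k,n}-\bar x_k\rangle\to0,\\ \langle\lambda_{i,n},b_{i,n}-\bar y_i\rangle-\langle a^*_{i,n},a_{i,n}-\bar a_i\rangle\to0.\end{cases}$$
We call the $s_{i,n}$ the *complementarity terms*.

**Remark 4.1.** Statement (ii) of [10, Theorem 4.1] says exactly that $(\mathscr C)$ has a solution. The notation corresponds as follows.

- The points $x_n,y_{0,n},u_{1,n}$ of [10] are our $x_{1,n},x_{2,n},x_{3,n}$.
- The pairs $(z_n,z_{0,n})$, $(v^i_{i+1,n},v^i_{i,n})$, $(v^p_n,v^p_{p,n})$ are our $(a_{i,n},b_{i,n})$ for $i=0$, $0<i<p$, $i=p$, respectively.
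- Their starred counterparts are our $x^*_{k,n}$ and $(a^*_{i,n},-\lambda_{i,n})$.
- The tolerances $\gamma,\gamma_0,\gamma_1,\mu_i\varepsilon_i$ are our $\gamma_1,\gamma_2,\gamma_3,\eta_i$.

The quantifiers "for all $\mu_i>0$ there exist $\varepsilon_i\ge0$" add nothing. Only the products $\mu_i\varepsilon_i$ occur in the conditions, and one can take $\varepsilon_i=\eta_i/\mu_i$.

We can now prove the main result.

**Theorem 4.1.** *Under the hypotheses of this section, let $\bar x\in\operatorname{dom}\Theta$, $x^*\in X^*$, and $\varepsilon\ge0$. The following are equivalent:*

(i) *$x^*\in\partial_\varepsilon\Theta(\bar x)$;*

(ii) *$(\mathscr C)$ has a solution with $s_{i,n}=0$ for all $i$ and $n$;*

(iii) *$(\mathscr C)$ has a solution with $s_{i,n}\to0$ for all $i$.*

*Moreover, an arbitrary solution of $(\mathscr C)$ yields*
$$x^*\in\partial_{\varepsilon+\sigma}\Theta(\bar x)\subseteq\partial_{2\varepsilon}\Theta(\bar x),\qquad\sigma:=\limsup_n\sum_{i=0}^ps_{i,n}.\tag{4.2}$$
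*All of this remains true with weak-star limits in $(\mathscr C_2)$.*

*Proof.* We apply Theorem 3.1 to the sum (4.1), with $w^*:=(x^*,0,\dots,0)$ and the coordinate maps $w\mapsto x_k$ and $w\mapsto(a_i,y_i)$. Write the dual variable of $\delta_{\operatorname{epi}h_i}$ as $(a^*_{i,n},-\lambda_{i,n})$. The three lines of (3.1) are then precisely $(\mathscr C_2)$, $(\mathscr C_3)$, and $(\mathscr C_4)$.

(i) ⇒ (ii) Lemma 4.1 and Theorem 3.1(ii) provide tolerances $\gamma_k,\eta_i$ with sum $\varepsilon$ and sequences satisfying $(\mathscr C_2)$–$(\mathscr C_4)$ such that
$$x^*_{k,n}\in\partial_{\gamma_k}f_k(x_{k,n}),\qquad(a^*_{i,n},-\lambda_{i,n})\in\partial_{\eta_i}\delta_{\operatorname{epi}h_i}(a_{i,n},b_{i,n}).$$
Lemma 4.2 gives $(\mathscr C_1)$. If $\eta_i=0$, this forces $s_{i,n}=0$. If $\eta_i>0$, then $(a_{i,n},b_{i,n})=(\bar a_i,h_i(\bar a_i))$, so again $s_{i,n}=0$.

(ii) ⇒ (iii) is trivial.

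(iii) ⇒ (i) is the case $\sigma=0$ of (4.2), which we now prove. For any solution of $(\mathscr C)$, Lemma 4.2 gives
$$(a^*_{i,n},-\lambda_{i,n})\in\partial_{\eta_i+s_{i,n}}\delta_{\operatorname{epi}h_i}(a_{i,n},b_{i,n}).$$
Thus Theorem 3.1(iii) holds with $\varepsilon+\sigma$ in place of $\varepsilon$, even if the limits in $(\mathscr C_2)$ are weak-star. Theorem 3.1 and Lemma 4.1 give $x^*\in\partial_{\varepsilon+\sigma}\Theta(\bar x)$. Finally, $\sigma\le\sum_i\eta_i\le\varepsilon$. □

The next example shows that solvability of $(\mathscr C)$ alone does not imply (i).

**Example 4.1.** Let $X=\mathbb R^3$, $Y_i=\mathbb R$, and $K_i=\mathbb R_+$. For $n\ge1$, put $c_n:=(1,2n,-n^2)$ and $d_n:=(0,1/n,1/n^2)$. Consider the closed convex sets
$$L:=\mathbb R\times\{0\}\times\{0\},\qquad D:=\{x\in\mathbb R^3:\langle c_l,x\rangle\le2\ \ \forall l\ge1\}.$$
Since $\langle c_l,d_n\rangle=1-(1-l/n)^2$, we have $d_n\in D$ and $\langle c_n,d_n\rangle=1$. Hence $c_n\in\partial_1\delta_D(d_n)$.

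Take $f=\delta_L$, $\psi=\delta_D$, $\varphi=\delta_{(-\infty,0]}$, and $g=h_1=\dots=h_p\equiv0$. All the hypotheses hold, and $\Theta$ is the indicator function of $(-\infty,2]\times\{0\}\times\{0\}$. For $\bar x=0$ and $x^*=(1,0,0)$, it follows that
$$x^*\in\partial_e\Theta(0)\iff e\ge2.$$

Nevertheless, $(\mathscr C)$ has a solution for $\varepsilon=1$. Take $\eta_0=1$ and
$$x^*_{1,n}=(0,-2n,n^2),\qquad x^*_{2,n}=\lambda_{0,n}=n,\qquad(a_{0,n},b_{0,n})=(d_n,1/n),\qquad a^*_{0,n}=c_n,$$
and let all other unknowns be zero. Then:

- $(\mathscr C_1)$ holds because $x^*_{1,n}\in L^\perp=\partial f(0)$, $n\in\partial\varphi(0)$, $c_n\in\partial_1(n\psi)(d_n)$, and $s_{0,n}=1$;
- $(\mathscr C_2)$ holds because $x^*_{1,n}+c_n=x^*$ and $x^*_{2,n}=\lambda_{0,n}$;
- $(\mathscr C_3)$ holds because $(d_n,1/n)\to0$;
- $(\mathscr C_4)$ holds because $n\cdot\frac1n-\langle c_n,d_n\rangle=0$.

So (ii) ⇒ (i) of [10, Theorem 4.1] is false, and the factor $2$ in (4.2) cannot be lowered.

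**Remark 4.2.** The proof of the converse in [10] reaches the tolerance $\varepsilon+\sum_i\mu_i\varepsilon_i$ and then lets $\mu_i\to0$. This step fails because $\varepsilon_i$ depends on $\mu_i$.

Requiring $\mu_i\varepsilon_i\to0$ would make the direct implication false instead. On $\mathbb R$, take $\varphi(y)=y$, $\psi(x)=x^2$, all other mappings zero, $\bar x=0$, $\varepsilon=1$, and $x^*=2\in\partial_1\Theta(0)$. Every solution of $(\mathscr C)$ has $\lambda_{0,n}\to1$, $a^*_{0,n}\to2$, and $a_{0,n}\to0$. Testing the subgradient inequality for $\lambda_{0,n}\circ\psi$ at $x=1$ gives $\eta_0\ge1$. Thus $\mu_0\varepsilon_0=1$ for every $\mu_0$.

## 5. Sequential ε-Optimality Conditions for Location Problems with Monotonic Gauges

Write $j_B$ for the gauge of a set $B$, and $y^+$ for the componentwise positive part of $y\in\mathbb R^q$. The problem studied in [10, Section 5] is
$$(\mathscr{LP})\qquad\inf_{x\in C}\ j_{C_0}\big(\rho_1(j_{C_1}(x-z_1)),\dots,\rho_q(j_{C_q}(x-z_q))\big),$$
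where

- $C\subseteq X$ is nonempty, closed, and convex, and $z_1,\dots,z_q\in X$;
- $C_1,\dots,C_q\subseteq X$ are closed convex neighbourhoods of $0$;
- $j_{C_0}$ is a finite convex gauge on $\mathbb R^q$, nondecreasing in the absolute value of each coordinate;
- $\rho_1,\dots,\rho_q:\mathbb R_+\to\mathbb R_+$ are convex and nondecreasing, hence continuous.

This fits Section 4 with $p=2$, $Y_0=\mathbb R$, $Y_1=Y_2=\mathbb R^q$, the usual orders, $f=\delta_C$, $\varphi\equiv0$, $\psi\equiv0$, and
$$g(y)=j_{C_0}(y^+),\qquad h_1(y)=(\rho_l(y_l))_{l\le q}\ \text{ on }\operatorname{dom}h_1=\mathbb R^q_+,\qquad h_2(x)=(j_{C_l}(x-z_l))_{l\le q}.$$

**Theorem 5.1.** *For these data and $\varepsilon\ge0$, a point $\bar x\in C$ is ε-optimal for $(\mathscr{LP})$ if and only if $(\mathscr C)$ has a solution for $x^*=0$.*

*Proof.* The point $\bar x$ is ε-optimal exactly when $0\in\partial_\varepsilon\Theta(\bar x)$. By Theorem 4.1, it suffices to show that every solution of $(\mathscr C)$ has $s_{i,n}\to0$. Each $h_i$ is continuous on its domain, so $b_{i,n}-h_i(a_{i,n})\to0$. It remains to bound the multipliers $\lambda_{i,n}$.

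Let $\mathbf e_l$ denote the unit coordinate vectors. Since $\varphi$ and $g$ are finite and continuous, testing their subgradient inequalities at $x_{k,n}\pm\mathbf e_l$ bounds $x^*_{2,n}$ and $x^*_{3,n}$. By $(\mathscr C_2)$, $\lambda_{0,n}$ and $\lambda_{1,n}$ are bounded. Next,
$$\langle a^*_{1,n},\mathbf e_l\rangle\le\langle\lambda_{1,n},h_1(a_{1,n}+\mathbf e_l)-h_1(a_{1,n})\rangle+\eta_1,$$
so the coordinates of $a^*_{1,n}$ are bounded above. Since $\lambda_{2,n}\ge0$ and $a^*_{1,n}-\lambda_{2,n}\to0$, the sequence $\lambda_{2,n}$ is bounded too. □
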